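\documentclass{amsart}
\usepackage{amsfonts,amsmath,amssymb,amsthm}
\usepackage[utf8]{inputenc}

\newtheorem{Thm}{Theorem}
\newtheorem{Prop}[Thm]{Proposition}
\newtheorem{Lem}[Thm]{Lemma}
\numberwithin{equation}{section}
\def\bigO{\mathcal{O}}

\title{How to share a cake with several secret agents}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
A cake has to be shared by $n+k$ persons with additive preferences, and $k$ of them answer no question. We give deterministic algorithms in the Robertson--Webb model which cut the cake into $n+k$ portions so that, whichever $k$ portions are taken away, each of the $n$ other persons can receive a remaining portion worth at least $1/(n+k)$. The $k$ secret agents can always choose $k$ portions and recut them among themselves so as to get $1/(n+k)$ each as well. Portions are finite unions of intervals, which is unavoidable when $n,k\geq 2$.

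Our first algorithm uses $k^{\bigO(1)}n\log n$ queries. For every fixed $k$ this is the bound obtained by Ch\`eze for one secret agent, and it is optimal among deterministic algorithms. The second uses $\bigO\big(n^2k\log(n+k)\big)$ queries, which is optimal among them up to the logarithm when $k\geq 7n$.
\end{abstract}

\maketitle

\section*{Introduction}

The best known way to share a cake between two persons is ``Cut and Choose''. One person makes two halves, the other takes the half she likes, and both are satisfied. The chooser says nothing until the cake has been cut. How many persons can stay silent in this way when the party is larger?

Let us fix the setting. The cake is $X=[0,1]$, and the preferences of agent $i$ are given by a non-atomic probability measure $\mu_i$. A \emph{piece}, or \emph{portion}, is a finite union of intervals; endpoints play no role. A division among $m$ agents is \emph{proportional} if everybody values her portion at least $1/m$. It is \emph{envy-free} if nobody prefers the portion of someone else.

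We work in the Robertson--Webb model \cite{RW,WS}, where a mediator learns about the measures through two kinds of queries:
\begin{enumerate}
\item $eval_i(x,y)$ returns $\mu_i([x,y])$;
\item $cut_i(x,\alpha)$, for $0\leq\alpha\leq\mu_i([x,1])$, returns some $y\geq x$ with $\mu_i([x,y])=\alpha$. We call $y$ a \emph{mark}.
\end{enumerate}
Only queries are counted, and an algorithm must be correct for all valid answers.

The ``Divide and Conquer'' algorithm of Even and Paz \cite{EP84} finds a proportional division among $n$ agents with $\bigO(n\log n)$ queries. No deterministic algorithm does better \cite{EdP,CF}, although a randomized one does \cite{Shah}. Ch\`eze \cite{Cheze} proved that one agent may be \emph{secret} at no extra cost. With $\bigO(n\log n)$ queries to $n$ agents, he builds $n+1$ intervals such that the secret agent can take any of them and the others still get $1/(n+1)$ each. Arunachaleswaran, Barman and Rathi \cite{ABR} also obtain such intervals, from the Dubins--Spanier procedure, and they treat several other fairness notions with one secret agent. Envy-free divisions with one secret agent exist by results of Woodall \cite{Woodall} and Asada et al.\ \cite{Asada}; see also \cite{Soberon}. The closest work on removing several portions is by Meunier and Su \cite[Theorem 2.2]{MS}. They show that there are $n+k$ intervals which can be assigned without envy to $n$ agents after any $\lceil k/n\rceil$ of them are removed.

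In this note we allow any number $k$ of secret agents, and they remove $k$ portions. In the birthday story of \cite{Asada,Cheze}, the guests now cut the cake for twins or triplets who have not yet arrived. We say that a partition $X=\sqcup_{j=1}^{n+k}X_j$ is \emph{$k$-secret} for $\mu_1,\ldots,\mu_n$ if, for every set $J$ of $k$ indices, there is a bijection $\sigma_J$ from $\{1,\ldots,n\}$ to $\{1,\ldots,n+k\}\setminus J$ such that
$$\mu_i\big(X_{\sigma_J(i)}\big)\geq \frac{1}{n+k}\quad\text{for all } i.$$
Our main result is the following.

\begin{Thm}\label{thm:main}
Let $n\geq2$ and $k\geq1$. In the Robertson--Webb model, a $k$-secret partition into pieces, together with the bijections $\sigma_J$, can be computed deterministically by querying only the $n$ known agents, in either of the following ways:
\begin{itemize}
\item[(a)] with $\bigO(k^{c}\,n\log n)$ queries and $\bigO(k^{c}\,n)$ intervals in total, where $c$ is an absolute constant;
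\item[(b)] with $\bigO\big(n^2k\log(n+k)\big)$ queries and $\bigO\big(nk\log(n+k)\big)$ intervals in total.
\end{itemize}
\end{Thm}

Ch\`eze observes that two secret agents may have all their value in the same portion, so that they cannot each be served with one whole portion. This obstacle disappears once they may recut what they take.

\begin{Prop}\label{prop:secret}
Given any partition of $X$ into $n+k$ pieces, $k$ agents can select $k$ of the pieces and divide their union so that each gets at least $1/(n+k)$. This takes finitely many queries, to these $k$ agents only.
\end{Prop}

So the division is proportional for all $n+k$ agents. The secret agents can deliberate in private, and the mediator learns only the set $J$.

The existence of a $k$-secret partition is not in question, since there is a partition into portions worth exactly $1/(n+k)$ to every known agent \cite{Alon}. But no finite algorithm finds such an exact partition \cite{RW}, and approximating it \cite{AG} guarantees only $1/(n+k)-\varepsilon$. We know of no earlier finite algorithm for the exact guarantee with $n,k\geq2$.

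The next theorem shows what can and cannot be improved.

\begin{Thm}\label{thm:lower}
Let $n\geq 2$ and $k\geq1$.
\begin{itemize}
\item[(a)] For some measures, every $k$-secret partition has at least $nk+1$ intervals.
\item[(b)] Every deterministic algorithm computing a $k$-secret partition needs $\Omega(n\log n)$ queries in the worst case.
\item[(c)] If $k\geq7n$, it needs $\Omega(n^2k)$ queries in the worst case.
\end{itemize}
\end{Thm}

Thus the deterministic complexity is $\Theta(n\log n)$ for every fixed number of secret agents, and it is $n^2k$ up to a logarithmic factor for $k\geq7n$. Between these two ranges our bounds do not match, and we have not tried to optimize $c$, which is large. Since $nk+1>n+k$ for $k\geq2$, the connected portions of \cite{Cheze} are special to one secret agent.

Section~\ref{sec:tools} contains three tools and the proof of Proposition~\ref{prop:secret}. Sections~\ref{sec:LD} and~\ref{sec:DC} give the algorithms of Theorem~\ref{thm:main}(b) and (a), and Section~\ref{sec:lower} proves Theorem~\ref{thm:lower}.

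\section{Crumbs and rounding}\label{sec:tools}

We use three conventions. First, once the agents have evaluated the intervals of a piece, we glue these intervals end to end and treat the piece as one interval. A query on it costs $\bigO(1)$ ordinary queries. Second, a mark which falls beyond the interval being cut is moved back to the end of this interval. Third, if a subroutine must give an agent a fraction of a piece that is worthless to her, the mediator replaces her measure by the length during that subroutine.

We use two known algorithms for $t$ agents and an interval $Y$. The algorithm of Even and Paz \cite{EP84} gives each agent $i$ an interval worth at least $\mu_i(Y)/t$, with $\bigO(t\log t)$ queries. Given positive integers $D_i$ with sum $D$, the algorithm of Cseh and Fleiner \cite{CF} gives her a piece worth at least $\mu_i(Y)D_i/D$, with $\bigO(t\log D)$ queries and cuts.

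Consider a set of $t$ agents, and let $\nu_i$ be a positive multiple of $\mu_i$ for each of them. A \emph{crumb of weight $s$} is a piece $C$ with $\max_i\nu_i(C)=s$. One agent attaining the maximum is called its \emph{owner}. The \emph{deficit} of agent $i$ on $C$ is $\Delta_i(C)=s-\nu_i(C)\geq0$. The first lemma is the ``Last Diminisher'' step of Banach and Knaster \cite{Steinhaus}, except that nobody leaves.

\begin{Lem}\label{lem:crumbs}
Let $Y$ be an interval and $s_1,\ldots,s_b>0$, with $\max_i\nu_i(Y)\geq\sum_r s_r$. With $\bigO(tb)$ queries we can cut $Y$ into intervals $C_1,\ldots,C_b,F$, where $C_r$ is a crumb of weight $s_r$. The \emph{leftover} $F$ satisfies
$$\nu_i(F)=\nu_i(Y)-\sum_r s_r+\sum_r\Delta_i(C_r)\quad\text{for all } i.$$
\end{Lem}

\begin{proof}
At step $r$, each agent who values the remaining interval at least $s_r$ marks a prefix of value $s_r$, and we cut at the leftmost mark. Nobody values this prefix more than $s_r$, so an agent maximizing $\nu_i(Y)$ can make a mark at every step. The formula follows by additivity.
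\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:secret}]
Put $\nu_i=(n+k)\mu_i$. We maintain a set $U$ of unselected pieces and a stock $S$, initially empty, such that $\nu_i(S)+\nu_i(\bigcup U)\geq|U|$ for every agent not yet served. One such agent moves her favourite piece of $U$ to the stock. The stock is then worth at least $\nu_i(S)+\nu_i(\bigcup U)/|U|\geq1$ to her. We cut from it a crumb of weight $1$, relative to the agents not yet served, and serve the owner with it. The inequalities are preserved. After $k$ steps everybody is served, and any remaining stock is given to anyone.
\end{proof}

A \emph{distribution} of finitely many objects $C$ among finitely many bins $a$ is a family $x_{C,a}\geq0$ with $\sum_ax_{C,a}=1$ for each $C$. An object is \emph{split} if it has two or more positive entries. The next lemma is a standard fact of linear programming.

\begin{Lem}\label{lem:round}
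Given a distribution and $M$ linear forms in its entries, there is a distribution with the same values of these forms and at most $M$ split objects.
\end{Lem}

\begin{proof}
Take a vertex of the polytope of distributions having these values. With $b$ objects there are $b+M$ equations, so the vertex has at most $b+M$ positive entries. Each object has at least one.
\end{proof}

The third tool is the method of Alon and Graur \cite{AG}, with the weighted medians used by Aziz \cite{Aziz} to run it in the Robertson--Webb model. We recall the proof.

\begin{Lem}\label{lem:near}
Let $F$ be the union of $b$ disjoint intervals $I$, let $x$ be a distribution of these intervals, and let $0<\eta\leq1/2$. Fix at most $M$ pairs $(i,a)$, each formed by one of $t$ agents and a bin. Put $\ell=\log(tM/\eta)$. With $\bigO(tb+tM\ell)$ queries and $\bigO(M\ell)$ new cuts, we can find a partition $F=\sqcup_aF_a$ such that, for each of these pairs,
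$$\mu_i(F_a)\geq\sum_Ix_{I,a}\,\mu_i(I)-\eta\,\mu_i(F).$$
\end{Lem}

\begin{proof}
Ignore the agents with $\mu_i(F)=0$, and put $\rho=\sum_i\mu_i/\mu_i(F)$. Apply Lemma~\ref{lem:round} to the forms $\sum_Ix_{I,a}\mu_i(I)$. Unsplit intervals go to their bins for good, and those with $\rho(I)=0$ go anywhere.

In each remaining interval $I$, every agent marks her half. We cut $I$ at a median of the marks, where agent $i$ has weight $\mu_i(I)/\mu_i(F)$. Each side has $\rho$-measure at least $\rho(I)/4$, hence at most $3\rho(I)/4$. Both sides inherit the entries of $I$, so the forms are unchanged. We round again and repeat.

Each repetition costs $\bigO(tM)$ queries. After $r$ repetitions the split intervals have total $\rho$-measure at most $Mt(3/4)^r$. When this is at most $\eta$, we assign them arbitrarily.
\end{proof}

\section{A modified ``Last Diminisher'' algorithm}\label{sec:LD}

Put $m=n+k$ and $\nu_i=m\mu_i$. We construct $k$ \emph{common} portions, worth at least $1$ for every $\nu_i$, and for each agent $i$ a \emph{private} portion worth at least $1$ for $\nu_i$. Such a partition is $k$-secret: after any $k$ portions are removed, the number of agents who lost their private portion equals the number of common portions left.

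By Lemma~\ref{lem:crumbs}, the leftover is just enough to repay all deficits, in the eyes of all agents at once. A crumb given to its owner needs no repayment. Giving a few crumbs to their owners therefore frees a fixed fraction of the leftover, however small the leftover is, and this pays for the error in Lemma~\ref{lem:near}.

We use bins $0,1,\ldots,k+2$, with target weights $\omega_1=\cdots=\omega_k=1$, $\omega_{k+1}=1/2$ and $\omega_{k+2}=n-1/2$. Set
$$M=(n+1)(k+2),\quad R=\lceil\log_2(16nmM)\rceil,\quad\beta=\frac1{16nmR},\quad\eta=\frac{\beta}{k+2}.$$
For a distribution $x$ of crumbs and $a\geq1$, we consider the $M$ forms
$$W_a=\sum_Cx_{C,a}\,\mathrm{weight}(C),\qquad \Delta_{i,a}=\sum_Cx_{C,a}\,\Delta_i(C).$$

\medskip
\noindent\textsf{LD secrets}\\
\textsf{Inputs:} The cake $X$, $n$ agents, an integer $k$.\\
\textsf{Outputs:} $k$ common portions and $n$ private portions.

\begin{enumerate}
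\item Start with the single crumb $X$, of weight $m$, and $x_{X,a}=\omega_a/m$ for $a\geq1$.

\item Repeat $R$ times. Cut each split crumb $C$ into two crumbs of half its weight and a leftover $I$. For $a\geq1$, give the two new crumbs the entry $(1-\beta)x_{C,a}$, and set $I$ aside with the entry $(1-\beta)x_{C,a}+\eta$. The rest of each goes to bin $0$. Then apply Lemma~\ref{lem:round} to all the new crumbs, preserving the forms $W_a$ and $\Delta_{i,a}$.

\item Move the crumbs that are still split to bin $0$. Divide the leftovers by Lemma~\ref{lem:near}, with error $\eta$ for all agents and all bins $a\geq1$. Let $A_a$ be the content of bin $a$, and put $s_a=\omega_a-W_a$.

\item From $A_{k+1}$, cut $2n$ crumbs of weight $s_a$ for each $a\leq k$ with $s_a>0$. Cut one more crumb to bring the total weight to $W_{k+1}$, and let $F$ be the leftover. Put $\theta(C)=\max_i\Delta_i(C)/\nu_i(F)$, with $0/0=0$. Let $C_a$ minimize $\theta$ among the $2n$ crumbs cut for $a$. If $s_a=0$, put $C_a=\emptyset$ and $\theta(C_a)=0$.

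\item By Lemma~\ref{lem:near}, divide $F$ into $F_1,\ldots,F_k$ with $\nu_i(F_a)\geq\theta(C_a)\nu_i(F)$ for all $i,a$. The common portions are the sets $A_a\cup C_a\cup F_a$, for $1\leq a\leq k$.

\item Give the crumbs of bin $0$ and the unused crumbs of Step 4 to their owners. Let $g_i$ be the total weight received by agent $i$. Complete the private portions by dividing $A_{k+2}$ with the Cseh--Fleiner algorithm and the demands $2^R(1-g_i)$. Add the rest of bin $0$ to any portion.
\end{enumerate}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
We claim that throughout Step 2, for all $i$ and all $a\geq1$,
\begin{equation}\label{eq:inv}
\Delta_{i,a}\leq\sum_{I\text{ set aside}}(x_{I,a}-\eta)\,\nu_i(I).
\end{equation}
Both sides start at $0$. If $C$ is cut into $C',C'',I$, then $\Delta_i(C')+\Delta_i(C'')=\Delta_i(C)+\nu_i(I)$. So the left side grows by at most $(1-\beta)x_{C,a}\nu_i(I)$, which is the growth of the right side. Rounding changes neither side, and the claim follows.

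Moving crumbs to bin $0$ does not increase the left side of \eqref{eq:inv}. By Lemma~\ref{lem:near}, the part of the leftovers put in bin $a$ is worth at least the right side. Hence after Step 3
\begin{equation}\label{eq:A}
\nu_i(A_a)\geq W_a\quad\text{for all } i\text{ and all } a\geq1.
\end{equation}

The forms $W_a$ never increase, so $s_a\geq0$. The crumbs of bin $0$ have total weight $\varepsilon=\sum_{a\geq1}s_a$. Each repetition contributes at most $\beta m$ to this weight, and Step 3 contributes at most $Mm2^{-R}$. Thus $\varepsilon\leq1/(8n)$. It follows that $2n\varepsilon\leq1/4<W_{k+1}$, and Step 4 is possible by \eqref{eq:A}.

By Lemma~\ref{lem:crumbs} and \eqref{eq:A}, the deficits of agent $i$ on the crumbs of Step 4 add up to at most $\nu_i(F)$. Therefore $\sum_C\theta(C)\leq n$, and so $\sum_a\theta(C_a)\leq1/2$. Step 5 is then possible, with entries at least $\theta(C_a)+1/(2k)$ and error $1/(2k)$. As $\nu_i(F_a)\geq\Delta_i(C_a)$, each common portion is worth at least $W_a+s_a=1$ to everybody.

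In Step 6 we have
$$\sum_ig_i=\varepsilon+W_{k+1}-\sum_{a\leq k}s_a=\frac12+s_{k+2}<1,\qquad\text{hence}\qquad\sum_i(1-g_i)=W_{k+2}.$$
All weights are multiples of $2^{-R}$, so the demands are positive integers. By \eqref{eq:A}, agent $i$ gets at least $1-g_i$ from $A_{k+2}$. Her own crumbs are worth $g_i$ to her, so her private portion is worth at least $1$.

It remains to count. We have $M=\bigO(nk)$ and $R=\bigO(\log m)$. Steps 2 to 5 create $\bigO(nk\log m)$ intervals, at a cost of $\bigO(n)$ queries each, including their evaluation by all agents. The Cseh--Fleiner algorithm adds $\bigO(n\log m)$ queries and cuts.
\end{proof}

\section{A ``Divide and Conquer'' algorithm with bridges}\label{sec:DC}

In Ch\`eze's algorithm, the agent with the median mark is content with both halves of the cake and serves whichever half the secret agent does not visit. We follow this idea with $k+1$ parts and $k^2$ such agents, called \emph{bridges}. The new difficulty is that bridges may all want the same portion of a part. We therefore send a larger \emph{team} of candidates into the part, and let the recursive call decide which of them become bridges.

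The next lemma makes this decision at the bottom of the recursion. The chosen agents get no private portion, so they cannot be given the crumbs they own.

\begin{Lem}\label{lem:base}
Let $Y$ be an interval and $T$ a set of $t$ agents. Let $G_1,\ldots,G_h$ be disjoint subsets of $T$, with $h\geq0$, and let $d_f$ be positive integers with $|G_f|>10kd_f$. Suppose that $w=t-\sum_fd_f+k$ is greater than $k$. With $\bigO(kt^3w^2)$ queries and cuts, we can find a set $K$ made of $d_f$ members of each $G_f$, and a partition of $Y$ into $w$ pieces, namely
\begin{itemize}
\item $k$ common pieces, worth at least $\mu_i(Y)/w$ to every $i\in T$;
\item for each $i\in T\setminus K$, a private piece worth at least $\mu_i(Y)/w$ to her.
\end{itemize}
\end{Lem}

\begin{proof}
Set $M=4kt$, $\beta=1/(2w)$, $\tau=\beta/(4M)$, $L=2t/\tau=16twM$ and $N=wL$. Normalize the measures by $\nu_i(Y)=N$. Cut $N$ crumbs of weight $1$, with leftover $F$, and put $\delta_i(C)=\Delta_i(C)/\nu_i(F)$, with $0/0=0$. By Lemma~\ref{lem:crumbs}, $\sum_C\delta_i(C)\leq1$ for every $i$.

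\emph{Choice of $K$.} There are $10k$ pairwise disjoint candidates for $K$, and an agent $o$ who belongs to none of them. (If $h=0$, all candidates are empty.) For a candidate $K$, put $\gamma_K(C)=\min_{i\in T\setminus K}\delta_i(C)$. This is at most $\delta_o(C)$, and it is zero unless the owner of $C$ lies in $K$. The sum of $\gamma_K(C)$ over all crumbs and all candidates is thus at most $1$. We choose $K$ such that
$$\Gamma:=\sum_C\gamma_K(C)\leq\frac1{10k},$$
and we let $\pi(C)\in T\setminus K$ be an agent attaining $\gamma_K(C)$.

\emph{A distribution of small cost.} Take one bin for each of the $w$ pieces. A common bin \emph{concerns} all agents, and a private bin concerns its agent only. The \emph{cost} of bin $a$ is the maximum of $\sum_Cx_{C,a}\delta_i(C)$ over the agents $i$ it concerns. Call a crumb \emph{heavy} if $\delta_i(C)>\tau$ for some $i$, and \emph{light} otherwise. The number $H$ of heavy crumbs is at most $t/\tau=L/2$. Let $g\leq\Gamma$ be the sum of $\gamma_K$ over them.

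Put each heavy crumb $C$, and a fraction $\beta$ of each light crumb $C$, in the bin of $\pi(C)$. Bin $a$ then holds an amount $b_a\leq H+\beta N\leq L$ of crumbs. Add to it the fraction $y_a=(L-b_a)/(N-H)$ of every light crumb. We have $\sum_ay_a=1-\beta$, so this defines a distribution, and each bin holds exactly $L$. For the common bins, $y_a$ equals $y:=L/(N-H)\leq4\beta$.

If $i\notin K$, then $\delta_i\geq\gamma_K$, so the sum of $\delta_i$ over the light crumbs is at most $1-g$. The total cost of the bins is therefore at most
\begin{align*}
g+\beta(\Gamma-g)+(1-\beta-ky)(1-g)+ky&=1-\beta+\beta\Gamma+kyg\\
&\leq1-\beta+5k\beta\Gamma\leq1-\beta/2.
\end{align*}

\emph{Rounding.} Apply Lemma~\ref{lem:round} to the light crumbs, preserving the amount in each bin and all the sums that define the costs. These are at most $w+t+kt\leq M$ forms. Take out the split crumbs and put them back whole, so that each bin has exactly $L$ crumbs. The total cost grows by at most $M\tau=\beta/4$. Hence the final costs $\theta_a$ satisfy $\sum_a\theta_a\leq1-\beta/4$.

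Apply Lemma~\ref{lem:near} to $F$, with $\eta=\beta/(4w)$ and entries at least $\theta_a+\eta$. For an agent $i$ concerned by bin $a$, the crumbs of this bin are worth at least $L-\theta_a\nu_i(F)$, and $F_a$ is worth at least $\theta_a\nu_i(F)$. The piece is thus worth at least $L=\nu_i(Y)/w$.

The crumbs cost $\bigO(tN)=\bigO(kt^3w^2)$ queries, and this also bounds the cost of dividing $F$.
\end{proof}

We now describe the recursion. Put $\lambda=20k$ and $p=\lambda^2k^2$. A \emph{problem} consists of an interval $Y$, a set $T$ of agents, and disjoint \emph{teams} $G_1,\ldots,G_h\subset T$ with integer \emph{quotas} $d_f$, where
$$|G_f|\leq p\qquad\text{and}\qquad1\leq d_f\leq\lceil|G_f|/\lambda\rceil.$$
Its \emph{size} is $w=|T|-\sum_fd_f+k$, and we require $w>k$.

A \emph{solution} \emph{releases} $d_f$ members of each team $G_f$. The agents of $T$ who are not released are the \emph{residents}. A solution also gives a partition of $Y$ into $w$ pieces and a list $\Lambda(i)$ of pieces for each $i\in T$. Writing $\Lambda(S)=\bigcup_{i\in S}\Lambda(i)$, we require:
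\begin{itemize}
\item[(A)] each piece of $\Lambda(i)$ is worth at least $u_i:=\mu_i(Y)/w$ to agent $i$; moreover $|\Lambda(i)|\leq3k$, and $|\Lambda(i)|\leq k$ if $i$ is released;
\item[(B)] $|\Lambda(S)|\geq|S|+k$ for every nonempty set $S$ of residents;
\item[(C)] $|\Lambda(S)|\geq\min(|S|,k)$ for every set $S$ of released members of one team.
\end{itemize}
Condition (B) is Hall's condition with surplus $k$, as used in \cite{ABR,MS}. If $Y=X$, $|T|=n$ and there is no team, it survives as Hall's condition after any $k$ pieces are removed. The partition is then $k$-secret, and the lists give every $\sigma_J$ without further queries.

\medskip
\noindent\textsf{DC secrets}\\
\textsf{Inputs:} A problem of size $w$ with $h$ teams. We put $z=(h+2)p$.\\
\textsf{Outputs:} A solution.

\begin{enumerate}
\item If $w<18k^3z$, proceed as follows and stop. Release one member of each team of quota $1$. Apply Lemma~\ref{lem:base} to all the other agents, with the teams of quota at least $2$, and release $K$. A resident lists her private piece and the common pieces. A member of $K$ lists the common pieces. Any other released agent lists her favourite piece.

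\item Otherwise write $w=w_0+\cdots+w_k$, with integers that differ by at most $1$. For $e=0,\ldots,k$, each agent $i$ outside $T_0\cup\cdots\cup T_{e-1}$ marks a prefix of value $w_eu_i$ of what remains of $Y$. Let $T_e$ consist of the $w_e-z$ agents with the leftmost marks, breaking ties arbitrarily. Cut off the interval $Y_e$ that ends at the last of their marks. At the end there remain a set $Z$ of agents and an interval $F$.

\item Form subproblems $0,\ldots,k$. Subproblem $e$ has the interval $Y_e$ and starts with the agents $T_e$.
\begin{enumerate}
\item The team members who lie in $Z$ join subproblem $0$. Each team $G_f$ is now cut into teams $G_{f,e}$, one in each subproblem. Give them quotas $0\leq d_{f,e}\leq\lceil|G_{f,e}|/\lambda\rceil$ with sum $d_f$. If $d_{f,e}=0$, the agents of $G_{f,e}$ stay but no longer form a team.
\item Choose $p$ other agents of $Z$. They join subproblem $0$ as a new team $G$, with quota $\lambda k^2$.
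\item In each subproblem $e\geq1$, reserve places for a new team $G'_e$ of $\lambda k$ agents, with quota $k$.
\item Distribute the rest of $Z$ so that subproblem $e$ has size $w_e$.
\end{enumerate}

\item Solve subproblem $0$. Split the $\lambda k^2$ agents released from $G$ into the teams $G'_1,\ldots,G'_k$, and solve the other subproblems. Let $B_e$ be the set of $k$ agents released from $G'_e$; these are the \emph{bridges}. Release the agents released from the teams $G_{f,e}$.

\item A bridge in $B_e$ lists the pieces of her lists in subproblems $0$ and $e$, and her favourite piece in each of the $k-1$ other subproblems. Any other agent keeps her list from the last subproblem in which she took part.

\item Divide $F$ among $Z$ with the Even--Paz algorithm. Each agent of $Z$ cuts her share into $3k$ parts of equal value and adds one part to each piece on her list. Add the unused parts to any piece.
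\end{enumerate}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
We prove by induction on $w$ the following claim.

\smallskip
\noindent$H_w$: \textsf{DC secrets} returns a solution of every problem of size $w$.
\smallskip

Suppose first that Step 1 applies. If $d_f\geq2$, then $|G_f|>\lambda(d_f-1)\geq10kd_f$. Removing the agents released from the teams of quota $1$, together with these quotas, does not change $w$. So Lemma~\ref{lem:base} applies, and (A), (B), (C) are immediate.

Suppose now that $w\geq18k^3z$ and that the claim holds for smaller sizes. Then $9k^2z\leq w_e<w$ for all $e$.

\emph{The steps are possible.} In Step 2, an agent who is still unplaced has valued each earlier interval $Y_e$ at most $w_eu_i$, so she can make her next mark. The number of agents left at the end is $\sum_fd_f-k+(k+1)z$. Since $\sum_fd_f\leq hp\leq z$, we get
$$z\leq|Z|\leq3kz.$$
In Step 3(a), the quotas exist because $\sum_e\lceil|G_{f,e}|/\lambda\rceil\geq\lceil|G_f|/\lambda\rceil$. Step 3(b) is possible because $|Z|-hp\geq p$. The new teams satisfy the bounds in the definition of a problem.

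Before Step 3(d), subproblem $e$ has size at most $(w_e-z)+hp+p+k\leq w_e$. Once all of $Z$ is distributed, the sizes add up to
$$\big(|T|+\lambda k^2\big)-\Big(\sum_fd_f+\lambda k^2+k^2\Big)+(k+1)k=w.$$
So Step 3(d) is possible, and the induction hypothesis applies to each subproblem. We obtain $w$ pieces. Each resident of the original problem is either a bridge or a resident of exactly one subproblem.

\emph{Condition (A).} A bridge lists at most $k+k+(k-1)$ pieces, and the other lists are inherited. So the bounds on the lengths hold. Before Step 6, a piece of subproblem $e$ listed by agent $i$ is worth at least $\mu_i(Y_e)/w_e$ to her. For a favourite piece this follows by averaging.

If $i\in T_e$, she lists only pieces of subproblem $e$, and $\mu_i(Y_e)/w_e\geq u_i$. If $i\in Z$, then
$$\mu_i(F)=\sum_{e=0}^k\big(w_eu_i-\mu_i(Y_e)\big),$$
and all the terms are nonnegative. A listed piece of subproblem $e$ therefore falls short of $u_i$ by at most
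$$\frac{\mu_i(F)}{w_e}\leq\frac{\mu_i(F)}{9k^2z}\leq\frac{\mu_i(F)}{3k|Z|}.$$
Step 6 adds at least this value to it.

\emph{Condition (B).} Let $S$ be a nonempty set of residents. Let $S_e$ be the set of those who reside in subproblem $e$. Put $b_e=|S\cap B_e|$ for $e\geq1$, and $b=\sum_eb_e$. Let $r_e$ be the number of pieces of subproblem $e$ in $\Lambda(S)$, minus $|S_e|$. We must show that $\sum_er_e\geq b+k$.

By induction, $r_e\geq k$ if $S_e\neq\emptyset$, and $r_e\geq0$ in any case. This settles the case $b=0$, so assume $b\geq1$. All bridges were released from $G$ in subproblem $0$. Using (B) there if $S_0\neq\emptyset$, and (C) otherwise, we get $r_0\geq\min(b,k)$. In the same way $r_e\geq b_e$ for $e\geq1$, since $b_e\leq k$. Also $r_e\geq1$, because a bridge lists a piece of every subproblem. At least $k-b$ of the numbers $b_1,\ldots,b_k$ are zero. Hence
$$\sum_{e=0}^kr_e\geq\min(b,k)+b+\max(k-b,0)=b+k.$$

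\emph{Condition (C).} If $S$ consists of released members of $G_f$, then
$$|\Lambda(S)|\geq\sum_e\min\big(|S\cap G_{f,e}|,k\big)\geq\min(|S|,k).$$
This proves $H_w$.

\emph{Complexity.} We start from the problem of size $m=n+k$ with no team. The sizes of the children of a call add up to its size, and each is at most two thirds of it. So there are $\bigO(\log m)$ generations. Among calls with size in $[x,3x/2)$, none is an ancestor of another, so there are at most $m/x$ of them. Consequently at most $3m/x$ calls have size at least $x$.

We next show that few calls have many teams. A call gives one new team to each child, and an old team yields at most one team in each child. Thus, in a call with $h\geq1$ teams, some team descends from one created $g\geq h$ generations earlier, by a call of size at least $(3/2)^g$. The teams created by one call have total quota $\lambda k^2+k^2\leq p$. Quotas are positive integers and are conserved, so the descendants of these teams occur in at most $p$ calls of each generation. The number of calls with $h$ teams is therefore at most
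$$\sum_{g\geq h}3pm\,(2/3)^g=9pm\,(2/3)^h,$$
and this bound also holds for $h=0$.

In Step 1, both $w$ and $|T|\leq w+hp$ are at most $k^{\bigO(1)}(h+2)$. So is $|Z|$ in Step 6. These steps, including the search for favourite pieces in Step 1, thus use at most $k^{\bigO(1)}(h+2)^6$ queries and cuts in a call with $h$ teams. Step 2 makes $k+1$ cuts. Since $\sum_h(h+2)^6(2/3)^h$ converges, these queries and the intervals of the final partition number $k^{\bigO(1)}m$ in total.

Step 2 uses $\bigO(k|T|)=\bigO(kw)$ queries, that is, $\bigO(km)$ per generation. In Step 5, each of the $k^2$ bridges evaluates at most all the intervals built inside $Y$. The intervals $Y$ of one generation are disjoint, so this costs $k^{\bigO(1)}m$ per generation. The total is $k^{\bigO(1)}m\log m$, which is $\bigO(k^cn\log n)$ for a suitable absolute constant $c$.
\end{proof}

\section{Lower bounds}\label{sec:lower}

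Put $m=n+k$, and call a portion \emph{acceptable} to an agent if she values it at least $1/m$. In a $k$-secret partition every agent has at least $k+1$ acceptable portions, since otherwise all of hers could be removed.

The endpoints and marks that occur in the queries to one agent cut $X$ into her \emph{segments}. After $Q$ queries she has at most $2Q+1$ segments. Her answers remain valid if we move her mass inside each segment, so the output must remain correct after any such move.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
(a) Let the measures be uniform on $n$ disjoint intervals. Each of these intervals meets $k+1$ portions in positive length, so it has at least $k$ cuts in its interior.

\smallskip
(b) We adapt the adversary method used for ordinary proportional division in \cite{EdP,CF}. The adversary assigns a value to each segment of each agent. When a query names a new point, the longer part of the segment containing it keeps the whole value. A cut query is then answered by an existing point if possible. Otherwise the required value is reached strictly inside a segment of positive value; the adversary returns its midpoint and shares the value accordingly. After $q$ queries to an agent, each of her segments of positive value has length at least $4^{-q}$.

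Let $n\geq4$ and $q=\lfloor\log_4(n/4)\rfloor$. Cut $X$ into $2\cdot4^q\leq n/2$ equal cells. For each cell, select a portion of the output that meets it in positive length. If an agent was asked at most $q$ queries, each of her segments of positive value contains a cell, so we can place all her mass in the selected portions. These agents need distinct selected portions, so there are at most $n/2$ of them. Each of the others was asked more than $q$ queries.

\smallskip
(c) Put $a=\lfloor n/2\rfloor$ and $b=\lfloor m/2\rfloor\geq4n$. Cut $X$ into $ab$ equal cells. Deal them out to $a$ agents, $b$ cells each, and let each of these agents have the uniform measure on her cells. The other $n-a$ agents have the Lebesgue measure. Run the algorithm, and call an interval \emph{pure} if it meets only one portion in positive length.

Suppose that one of the first $a$ agents has $y$ pure cells. Each is worth at least $2/m$ to her. At most $y$ portions contain such a cell, and at most $m-2y$ other portions are acceptable to her. Hence $k+1\leq m-y$, that is, $y<n$. The pure cells thus have total length at most $n/b\leq1/4$.

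Now take an agent with the Lebesgue measure, and let $Q$ be the number of queries she was asked. For every measure $\mu$ consistent with her answers, fewer than $n$ portions are unacceptable. So if $U$ is a union of $r$ portions, we have $\mu(U)\geq(r-n)/m$. The same bound for the complement gives $\mu(U)\leq(r+n)/m$.

The mass of the segments that meet both $U$ and its complement in positive length can be moved entirely into $U$, or entirely out of $U$. These segments therefore have total length at most $2n/m\leq1/4$. Choose $U$ by including each portion independently with probability $1/2$. An impure segment meets both sides with probability at least $1/2$. Hence the impure segments have total length at most $1/2$.

A pure segment is covered by pure cells and at most two other cells. Therefore
$$\frac12\leq\frac14+\frac{2(2Q+1)}{ab}.$$
Moreover $Q\geq1$, since otherwise the only segment would be $X$, which is impure. So $Q\geq ab/24$. Summing over the $n-a$ agents with the Lebesgue measure gives $\Omega(n^2k)$ queries.
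\end{proof}

\end{document}
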